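# THE SUPPORT OF THE NORMAL MIXTURE ESTIMATOR CAN CHANGE EXPONENTIALLY OFTEN WITH THE VARIANCE

Claude

*Autonomous unpublished manuscript*

In a univariate normal location mixture with known common variance $t$, the maximum likelihood estimator of the mixing distribution is unique and has at most $K$ support points, where $K$ is the number of distinct observations. This paper studies the worst-case dependence of the support on $t$ for a fixed sample. For every $K$, a sample with very unequal multiplicities is constructed for which the set of values carrying a support point runs through all $2^{K-1}$ subsets containing the most frequent value. No well separated sample produces more subsets. In a second sequence of samples, of sizes $n\to\infty$, the support size rises at least $n^{1/500}$ times as $t$ increases. Support sizes of two or more can be prescribed arbitrarily at variances $t_1<\cdots<t_r$ if $t_r<t_1+t_2$, but not if $t_r>t_1+t_2$. Between any two given variances, a support of size two can grow to order $\log n$, and no further.

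*Key words and phrases.* Mixture, maximum likelihood, support size, solution path, Gray code.

## 1. Introduction

Lindsay (1983) showed that the maximum likelihood estimator of a normal mixing distribution is unique and has no more support points than there are distinct observations. Since this holds for every value of the component variance, each sample determines a path of estimators. It is natural to try to strengthen the result by showing that support points can only merge or vanish as the variance increases. We show that this is false, and that the support can change exponentially often.

Let a sample of size $n$ have distinct values $y_0<\cdots<y_{K-1}$, with multiplicities $n_0,\dots,n_{K-1}$. Put $\varphi_t(x)=\exp(-x^2/2t)$. The estimator $\hat Q_t$ is the probability measure $Q$ on $\mathbb R$ that maximizes

$$\sum_k n_k\log\int\varphi_t(y_k-\theta)\,dQ(\theta).$$

Write $J(t)$ for its support size. We say that $J$ *rises $r$ times* if there are variances $s_1<s_1'\le s_2<s_2'\le\cdots\le s_r<s_r'$ with $J(s_i)<J(s_i')$ for every $i$.

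The structural theory of the estimator has been developed for a fixed variance. Lindsay and Roeder (1993) extended the uniqueness theorem by total positivity. Polyanskiy and Wu (2020) bounded the support size in terms of the squared range of the sample. Polyanskiy and Sellke (2025), Wang (2026) and Han, Shen and Wu (2026) treat generic and random samples.

Two other lines of work suggest that $J$ might be monotone. First, the support points are modes of a weighted normal kernel estimate, and Silverman (1981) proved that for fixed weights the number of modes is nonincreasing in the bandwidth. That number therefore changes at most $K-1$ times. Second, $\hat Q_t$ is the optimal reproduction distribution in the rate distortion problem with squared error, where Rose (1994) described how the support grows through phase transitions as $t$ decreases. For general finite distortion matrices it is classical that a reproduction letter can leave the support and return (Berger, 1971, Chapter 2). We know of no earlier superlinear lower bound on the number of changes for squared error on the line.

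Exponentially long paths are known for linear programs (Klee and Minty, 1972; Murty, 1980), support vector machines (Gärtner, Jaggi and Maria, 2012) and the lasso (Mairal and Yu, 2012). From these we take the idea of folding a path once for each new variable. Those constructions are free to design a matrix, whereas here only points on a line and their multiplicities can be chosen.

## 2. The gradient and the path

Rescale the estimator to $\mu_t=n\hat Q_t$ and define

$$f_t(y)=\int\varphi_t(y-\theta)\,d\mu_t(\theta),\qquad w_k=\frac{n_k}{f_t(y_k)},\qquad g_t(\theta)=\sum_k w_k\varphi_t(y_k-\theta).$$

Lindsay's gradient function $D(\theta;\hat Q_t)$ equals $n\{g_t(\theta)-1\}$. By his Theorem 4.1, the estimator is characterized by

$$g_t\le1\ \text{ on }\mathbb R,\qquad g_t=1\ \text{ on the support of }\mu_t. \tag{2.1}$$

Taking $\theta=y_k$ gives

$$w_k\le1,\qquad\text{that is,}\qquad f_t(y_k)\ge n_k. \tag{2.2}$$

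The support lies in $[y_0,y_{K-1}]$, since $g_t$ is strictly monotone on each side of that interval. The likelihood is jointly continuous in $(t,Q)$ and its maximizer is unique (Lindsay, 1983, Section 8). Hence $t\mapsto\mu_t$ is weakly continuous.

The first example below gives a part of monotonicity that is true. The second shows why the rest fails.

EXAMPLE 1. Let $P$ be the empirical distribution. Substituting $\theta=z+t\lambda$ in (2.1) shows that $\hat Q_t$ is the point mass at $z$ if and only if

$$\int e^{\lambda(y-z)}\,dP(y)\le e^{t\lambda^2/2}\quad\text{for all }\lambda. \tag{2.3}$$

Thus once $J$ reaches one, it stays there.

EXAMPLE 2. Take the values $0,1,2$ with multiplicities $10^{140},10^{100},1$. At $t=1/(84\log 10)$ there are components near $0$ and $1$, and the tail of the second accounts for the observation at $2$. At the larger variance $t=1/(76\log10)$, the tail of the first component accounts for the observations at $1$, and the second component has vanished. This exposes the observation at $2$, which now has a component of its own. These statements are the case $N=2$ of the calculation in Section 5.

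Section 3 turns this mechanism into three inequalities. Sections 4 and 5 iterate them to bound the number of rises from below, first in terms of $K$ and then in terms of $n$. Section 6 considers which support sizes can be prescribed at given variances. Section 7 finds the order of the largest rise from size two. All the results concern the worst case, and the constructions use heavily tied samples.

## 3. Separated samples

Call the sample *separated at $t$* if consecutive distinct values differ by at least $10\sqrt t$.

**LEMMA 3.1.** *Let the sample be separated at $t$. Then every support point is within $\sqrt t/100$ of a data value, and each data value has at most one such support point. Let $\theta_k$ be the support point near $y_k$ and $m_k$ its mass under $\mu_t$. If there is none, put $\theta_k=y_k$ and $m_k=0$. With*

$$I_k=\sum_{l\ne k}m_l\varphi_t(y_k-\theta_l),$$

*the following hold:*

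(a) $m_k\le2n_k$;

(b) *if $I_k\ge2n_k$, then $m_k=0$;*

(c) *if $I_k\le n_k/2$, then $m_k\ge n_k/2$.*

PROOF. By rescaling, take $t=1$. Let $\theta$ be a support point and $y_k$ a nearest data value. Write $g_1=w_k\varphi_1(\cdot-y_k)+R$. By (2.2),

$$R(\theta)\le2\sum_{j\ge0}\varphi_1(5+10j)<10^{-5}.$$

Hence $w_k$ and $\varphi_1(\theta-y_k)$ both exceed $1-10^{-5}$, and $|\theta-y_k|<1/100$.

Within $1/100$ of $y_k$, the first term of $g_1$ has second derivative below $-0.99$, while $|R''|<10^{-5}$. Thus $g_1$ is strictly concave there and has only one maximizer.

If $m_k>0$, then $m_k\varphi_1(y_k-\theta_k)+I_k=n_k/w_k$, which gives (a) and (b). Part (c) follows from $n_k\le f_1(y_k)\le m_k+I_k$. □

Call $y_k$ *occupied* if $m_k>0$. Then $J(t)$ is the number of occupied values. On an interval of separation, weak continuity shows that each $m_k$, and each term of $I_k$, is continuous in $t$.

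Since $4\sum_{j\ge1}\varphi_1(10j-0.01)<1/4$, part (a) gives

$$\sum_{l\neq k:\ n_l\le n_k}m_l\varphi_t(y_k-\theta_l)\le n_k/4. \tag{3.1}$$

By (c), a most frequent value is always occupied, with $m_k\ge n_k/2$. So a sample has at most $2^{K-1}$ different occupied sets over all the variances at which it is separated.

## 4. A path through all subsets

The bound just obtained is attained. The *reflected Gray code* lists the binary words of a given length. For length one the list is $0,1$. The next list is formed by replacing the successive words $v$ alternately by the pair $v0,v1$ and the pair $v1,v0$. Consecutive words differ in one digit, the first word is $0\cdots0$, and the last is $10\cdots0$.

**THEOREM 4.1.** *Let $K\ge2$ and let $T$ be a nonempty open interval of variances. There is a sample with $K$ distinct values, separated on a subinterval of $T$, with the following property. The value $y_0$ is occupied throughout the subinterval, and every subset of $\{y_1,\dots,y_{K-1}\}$ is the set of other occupied values on some open interval within it. In order of decreasing $t$, these intervals follow the reflected Gray code. In particular, $J$ rises at least $2^{K-2}-1$ times in $T$.*

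PROOF. Put $N=K-1$ and use the parameter $\beta=1/2t$. After a change of scale, we may assume that $T$ contains the variances with $1\le\beta\le B$, for some $B\in(1,2]$.

STEP 1. *The sample.* Define gaps $d_k$ and margins $r_k$ by

$$d_1=1,\qquad r_1=\frac{B-1}4,\qquad d_{k+1}=\frac{r_k}8,\qquad r_{k+1}=\frac{d_kd_{k+1}}2 .$$

By induction, $r_k\le d_k/2$ and $d_{k+1}\le d_k/16$. Put $u_0=0$ and $u_k=d_1+\cdots+d_k$, so that $u_k<2$. Define $e_0,\dots,e_N$ by

$$e_N=0,\qquad e_0-e_1=\frac{1+B}2,\qquad e_k-e_{k+1}=2r_{k+1}\quad(1\le k<N).$$

The sample is

$$y_k=Lu_k,\qquad n_k=\lceil\exp(L^2e_k)\rceil,$$

with $L$ large. It is separated for $\beta\in[1,B]$, and $n_0/2\le m_0\le2n_0$. All $o(1)$ terms below refer to $L\to\infty$ and are uniform in $\beta$.

For $k\ge1$ define the continuous function

$$S_k(\beta)=L^{-2}\log\Big\{n_k^{-1}\sum_{l<k}m_l\varphi_t(y_k-\theta_l)\Big\}.$$

Call $S_k$ *high* if $S_k\ge r_k$ and *low* if $S_k\le-r_k$. We have $S_1=(1+B)/2-\beta+o(1)$, so $S_1$ is high at $\beta=1$ and low at $\beta=B$.

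The multiplicities are nonincreasing. Lemma 3.1 and (3.1) therefore give, for large $L$,

$$m_k>0\ \Longrightarrow\ S_k\le L^{-2}\log2,\qquad\qquad S_k\text{ low}\ \Longrightarrow\ m_k\ge n_k/2. \tag{4.1}$$

STEP 2. *One fold.* We claim that for $1\le k<N$ and large $L$:

(i) if $S_k$ is either high or low, then $S_{k+1}$ is high;

(ii) if $m_k(\beta)=0$ and $\beta$ is a limit of points where $m_k>0$, then $S_{k+1}(\beta)$ is low.

For $l<k$,

$$L^{-2}\log\frac{\varphi_t(y_k-\theta_l)}{\varphi_t(y_{k+1}-\theta_l)}=\beta\{d_{k+1}^2+2d_{k+1}(u_k-u_l)\}+o(1).$$

The main term is at least $2d_kd_{k+1}=4r_{k+1}$ and at most $8d_{k+1}=r_k$. Also $L^{-2}\log(n_k/n_{k+1})=2r_{k+1}+o(1)$. Hence, whenever $m_k=0$,

$$S_k-r_k+2r_{k+1}-o(1)\ \le\ S_{k+1}\ \le\ S_k-2r_{k+1}+o(1). \tag{4.2}$$

If $S_k$ is high, then $m_k=0$ by (4.1), and the left inequality makes $S_{k+1}$ high. If $S_k$ is low, then $m_k\ge n_k/2$, and the term $l=k$ alone gives

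$$S_{k+1}\ge2r_{k+1}-2d_{k+1}^2-o(1).$$

Since $2d_{k+1}^2\le r_{k+1}/4$, again $S_{k+1}$ is high. This proves (i). In case (ii), continuity and (4.1) give $S_k\le L^{-2}\log2$, and the right inequality of (4.2) makes $S_{k+1}$ low.

STEP 3. *Iteration.* Fix $L$ large enough for all of the above, with $L^{-2}\log 2<r_k$ for every $k$. We show by induction on $k\le N$ that there are $2^{k-1}$ disjoint open subintervals of $(1,B)$, numbered from left to right, with two properties.

- The occupation indicators of $y_1,\dots,y_{k-1}$ are constant on each interval, and they follow the Gray code.
- On odd numbered intervals, $S_k$ is high at the left endpoint and low at the right. On even numbered intervals the reverse holds.

For $k=1$ take $(1,B)$.

Given one such interval, let $p$ be its high endpoint and $q$ its low endpoint. By (4.1) and continuity, $m_k=0$ near $p$ and $m_k>0$ near $q$. Within the interval, let $p'$ be the point nearest $p$ in the closure of $\{m_k>0\}$, and let $q'$ be the zero of $m_k$ nearest $q$.

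Then $y_k$ is unoccupied between $p$ and $p'$, and occupied between $q'$ and $q$. These two open intervals are nonempty and disjoint. From left to right they append the digits $0,1$ if the original interval is odd numbered, and $1,0$ if it is even numbered. This is the recursion for the Gray code.

If $k<N$, Step 2 shows that $S_{k+1}$ is high at $p$ and $q$ and low at $p'$ and $q'$. So it passes from high to low on the left subinterval and from low to high on the right, which completes the induction. The splitting at $k=N$ gives the required $2^N$ intervals.

As $t$ increases through these intervals, $J$ takes $2^N-1$ steps of size one, starting at $2$ and ending at $1$. Exactly $2^{N-1}-1$ of the steps are upward. □

REMARK. An algorithm that follows $\hat Q_t$ through every change of support size needs at least $2^{K-1}-1$ stages on this sample. The same holds for exact tracking of the phase transitions in the squared error rate distortion problem for the source with probabilities $n_k/n$.

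## 5. Geometric frequencies

The sample size in Theorem 4.1 grows extremely fast with $K$. The next example has equally spaced values and, apart from the first, geometric frequencies. It shows that the number of rises can be a power of $n$. The constants are chosen to be easy to check. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**THEOREM 5.1.** *Let the sample have values $0,1,\dots,N$, with multiplicities*

$$n_0=10^{100N-60},\qquad n_k=10^{100(N-k)}\quad(1\le k\le N).$$

*Then $J$ rises at least $\lfloor F_N/2\rfloor$ times. For large $N$ this number exceeds $n^{1/500}$.*

PROOF. Write $\varphi_t(x)=10^{-\alpha x^2}$ and restrict $t$ so that $38\le\alpha\le42$. The sample is then separated, and $|\theta_k-k|<0.001$. Put $x_k=m_k/10^{100(N-k)}$. Every $x_k$ is at most $2$, and $10^{60}x_0\in[1/2,2]$. For $k\ge1$,

$$I_k/n_k=\sum_{l\ne k}x_l\,10^{100(k-l)-\alpha(k-\theta_l)^2}.$$

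The coefficient of $x_{k-1}$ has exponent within $0.1$ of $100-\alpha$, and so exceeds $10^{57}$. The coefficient of $x_{k-2}$ lies between $10^{31}$ and $10^{49}$. The remaining terms sum to less than $10^{-40}$.

Lemma 3.1 now gives $x_1=0$ at $\alpha=38$ and $x_1\ge1/2$ at $\alpha=42$. With $\varepsilon=10^{-55}$ and $1\le k<N$, it also gives

$$x_k\ge\varepsilon\ \text{ or }\ x_{k-1}\ge\tfrac12\quad\Longrightarrow\quad x_{k+1}=0, \tag{5.1}$$

$$x_k=0\ \text{ and }\ x_{k-1}\le\varepsilon\quad\Longrightarrow\quad x_{k+1}\ge\tfrac12. \tag{5.2}$$

Define two types of closed parameter interval.

- Type $A_k$: $x_{k-1}\le\varepsilon$ throughout, with $x_k=0$ at one end and $x_k\ge1/2$ at the other.
- Type $B_k$: $x_k=0$ throughout, with $x_{k-1}\le\varepsilon$ at one end and $x_{k-1}\ge1/2$ at the other.

The whole interval has type $A_1$. By (5.1) and (5.2), an interval of type $B_k$ also has type $A_{k+1}$.

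Now take an interval of type $A_k$, with $x_k(p)=0$ and $x_k(q)\ge1/2$ at its ends. Let $p'$ and $q'$ be the solutions of $x_k=\varepsilon$ in the interval that are nearest to $p$ and to $q$ respectively. By (5.1) and (5.2), the interval between $p$ and $p'$ has type $A_{k+1}$, and the interval between $q'$ and $q$ has type $B_{k+1}$. Their interiors are disjoint.

The numbers of intervals of the two types so produced satisfy $a_{k+1}=a_k+b_k$ and $b_{k+1}=a_k$, with $(a_1,b_1)=(1,0)$. Hence $a_N=F_N$. As $t$ increases, the last value therefore changes state at least $F_N$ times, and passes from unoccupied to occupied at least $\lfloor F_N/2\rfloor$ times.

Each such passage contains a rise. Indeed, let $s$ be the last variance in the passage at which $m_N=0$. At slightly larger variances $m_N>0$, and every value occupied at $s$ is still occupied.

Finally, $n^{1/500}<10^{N/5}<1.6^N$, whereas $F_N\ge1.618^{N-2}$. □

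## 6. Prescribed support sizes

We now fix the variances in advance. The first lemma is used to construct samples, and the second to bound support sizes.

Consider finitely many distinct positions $u_k$ with *levels* $E_k$. With $E=\max_kE_k$, form the sample

$$y_k=Lu_k,\qquad n_k=\lceil\exp\{L^2(E-E_k)/2\}\rceil.$$

Say that $l$ *shadows* $k$ at $t$ if

$$E_l+(u_k-u_l)^2/t<E_k. \tag{6.1}$$

**LEMMA 6.1.** *Let $S$ be a set of indices. Suppose that every index outside $S$ is shadowed at $t$ by a member of $S$, and that the strict reverse of* (6.1) *holds for all distinct $k,l\in S$. Then for large $L$ the occupied set at $t$ is $S$.*

PROOF. The contribution of $l$ to $I_k/n_k$ is at most

$$\exp\big[\tfrac12L^2\{E_k-E_l-(u_k-u_l)^2/t\}+o(L^2)\big],$$

and it has this form whenever $m_l\ge n_l/2$. We show, in order of increasing level, that $m_k\ge n_k/2$ for $k\in S$ and $m_k=0$ for $k\notin S$.

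If $k\notin S$, a member of $S$ of lower level shadows it. Then $I_k/n_k\to\infty$ and Lemma 3.1(b) applies.

If $k\in S$, the other members of $S$ contribute $o(1)$ to $I_k/n_k$, as do all indices with $E_l\ge E_k$. The remaining indices have mass zero by induction, so Lemma 3.1(c) applies. □

The next lemma is a form of the argument by Jensen's formula used by Polyanskiy and Wu (2020).

**LEMMA 6.2.** *Let $t=1$ and $W=\sum_kw_k$. If $g_1\le1/2$ outside two closed intervals of length $\ell$, then*

$$J(1)\le2\log_2\big(2+2We^{8\ell^2}\big).$$

PROOF. The function $g_1$ is entire, with $|g_1(z)|\le W\exp\{(\operatorname{Im}z)^2/2\}$. The union of the intervals has at most two components, each of length at most $2\ell$. At an endpoint $z_0$ of a component, $|1-g_1(z_0)|\ge1/2$. Jensen's formula on the disc of radius $4\ell$ about $z_0$ shows that $1-g_1$ has at most $\log_2(2+2We^{8\ell^2})$ zeros within $2\ell$ of $z_0$. Now apply (2.1). □

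**THEOREM 6.3.** *Let $0<t_1<\cdots<t_r$, with $r\ge2$.*

A. *If $t_r<t_1+t_2$, then for any integers $J_1,\dots,J_r\ge2$ there is a sample with $J(t_i)=J_i$ for all $i$. The condition always holds when $r=2$.*

B. *If $t_r>t_1+t_2$, there is a constant $C$, depending only on $t_1,t_2,t_r$, such that every sample with $J(t_1)=2$ and $J(t_r)\ge2$ has $J(t_2)\le C$.*

PROOF OF A. Take a base point with position and level $0$. For small $\varepsilon>0$, let the group $G_i$ consist of $J_i-1$ distinct positions within $\varepsilon^2$ of a center $c_i$, all with the same level $E^{(i)}$, where

$$c_1=E^{(1)}=t_2-2\varepsilon,\qquad\qquad c_i=t_i,\quad E^{(i)}=t_i-\varepsilon\quad(i\ge2).$$

We verify the hypotheses of Lemma 6.1 at $t_i$, with $S$ consisting of the base and $G_i$.

Within $S$, the only inequality to check is $u^2/t_i>E^{(i)}$ for $u\in G_i$. For $i=1$ it follows from $t_2>t_1$. For $i\ge2$ it follows from $u^2/t_i=t_i+O(\varepsilon^2)$.

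For $l<i$, the base shadows $G_l$. When $l\ge2$ this holds because $t_l^2/t_i<t_l$. When $l=1$ it holds because $u^2/t_i\le t_2-4\varepsilon+O(\varepsilon^2)$ for $u\in G_1$.

For $l>i$, any member of $G_i$ shadows $G_l$. When $(i,l)=(1,2)$, the levels differ by $\varepsilon$ and the squared distances are $O(\varepsilon^2)$. In the other cases, (6.1) becomes in the limit $\varepsilon\to0$

$$t_2+(t_l-t_2)^2/t_1<t_l\quad(i=1),\qquad\qquad t_i+(t_l-t_i)^2/t_i<t_l\quad(i\ge2).$$

Both follow from $t_r-t_2<t_1$. It remains to fix $\varepsilon$ small and take $L$ large. □

PROOF OF B. Rescale so that $t_2=1$, and put $s=t_r-t_1$. Thus $t_1<1<s$. The positive constants $c,C,C_0,C_1$ below depend only on $t_1$ and $s$, and $c,C$ may change from line to line.

Let $\hat Q_{t_1}$ have masses $\pi_a\ge\pi_b$ at $a$ and $b$, and put $d=|a-b|$. For $z\in\{a,b\}$, let $P_z$ give mass $w_k\varphi_{t_1}(y_k-z)$ to $y_k$, using the weights at $t_1$. By (2.1), $P_z$ is a probability measure, and

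$$P=\pi_aP_a+\pi_bP_b,\qquad\int e^{\lambda(y-z)}\,dP_z(y)\le e^{t_1\lambda^2/2}. \tag{6.2}$$

STEP 1. *A lower bound on $\pi_b$.* The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that for $0<p<1/2$ and all real $\lambda$,

$$(1-p)e^{-\lambda p}+pe^{\lambda(1-p)}\le\exp\Big[\frac{(1-2p)\lambda^2}{4\log\{(1-p)/p\}}\Big].$$

If $\pi_a>\pi_b$, this and (6.2) show that (2.3) holds with $z=\pi_aa+\pi_bb$ and $t=t_1+d^2/\{2\log(\pi_a/\pi_b)\}$. Since $J(t_r)\ge2$, this value of $t$ exceeds $t_r$. Therefore

$$\pi_b\ge\tfrac12e^{-d^2/2s}, \tag{6.3}$$

which is also true when $\pi_a=\pi_b$.

STEP 2. *The gradient at variance one.* Put

$$Q=\hat Q_1,\qquad h=f_1/n,\qquad d\omega_z=\pi_z\,dP_z/h,\qquad\gamma_z(\theta)=\int\varphi_1(y-\theta)\,d\omega_z(y).$$

Then $g_1=\gamma_a+\gamma_b$ and $\int\gamma_z\,dQ=\pi_z$. By (6.2) and Chebyshev's inequality, $P_z$ gives mass at least $3/4$ to $[z-2,z+2]$. Since $\gamma_z(z)\le1$, this interval contains a point $y$ with

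$$h(y)\ge c\pi_z. \tag{6.4}$$

We will show that for both values of $z$,

$$Q[z-C,z+C]\ge c\pi_z. \tag{6.5}$$

First note what (6.5) implies. It gives $h(y)\ge c\pi_z\varphi_1(|y-z|+C)$ for all $y$. Fix $\kappa\in(1,1/t_1)$. Averaging (6.2) over a normal $\lambda$ with mean zero and variance $\kappa$ gives

$$\int e^{\kappa(y-z)^2/2}\,dP_z(y)\le(1-\kappa t_1)^{-1/2}.$$

Since $\kappa>1$, (6.5) thus implies

$$\int e^{c(y-z)^2}\,d\omega_z(y)\le C,\qquad\text{and hence}\qquad\gamma_z(\theta)\le Ce^{-c(\theta-z)^2}. \tag{6.6}$$

STEP 3. *Proof of* (6.5). Suppose that a part of $Q$ of total mass at most $C\pi_z$ contributes at least $c\pi_z$ to $h(y)$, at the point $y$ of (6.4). Mass beyond a sufficiently large constant distance from $y$ accounts for at most half of this contribution, so (6.5) follows.

For $z=a$ we may use all of $Q$, because $\pi_a\ge1/2$. Thus (6.6) holds for $a$, and $\gamma_a\le1/2$ outside some interval $A=[a-C_0,a+C_0]$. At support points outside $A$ we have $\gamma_b\ge1/2$, so $Q(A^c)\le2\pi_b$.

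Now let $z=b$. For large $d$, the contribution of $A$ to (6.4) is at most $\varphi_1(d-C_0-2)$. By (6.3) and $s>1$, this is less than half the lower bound in (6.4) once $d\ge C_1$. In that case we use the part of $Q$ on $A^c$. If $d<C_1$, then $\pi_b\ge c$ by (6.3), and we use all of $Q$.

Hence (6.6) holds for both $a$ and $b$. Lemma 6.2 then applies with $W$ and $\ell$ bounded by constants. □

REMARK. The theorem does not decide the boundary case $t_r=t_1+t_2$.

## 7. The size of a rise

By Theorem 6.3A, a support of size two can become arbitrarily large at any given larger variance. We now determine how large it can become for a given sample size.

For a single variance, support sizes of order $\log n$ are known to occur (Polyanskiy and Wu, 2020, Remark 1). The new point is that all but two of these points can disappear when the variance is *reduced*. The proof uses a nearly constant lattice sum, as in Kashyap and Krishnapur (2020), and the rank of a moment matrix, as in Lindsay (1989).

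**THEOREM 7.1.** *Fix $0<s<t$. Let $M(n)$ be the largest value of $J(t)$ among samples of size at most $n$ with $J(s)=2$. For all large $n$,*

$$c\log n\le M(n)\le C\log n,$$

*where $C$ is an absolute constant and $c>0$ depends only on $t/s$.*

PROOF. Rescale so that $t=1$.

STEP 1. *The upper bound.* Put $R=(2\log2n)^{1/2}$. By (2.2) at variance $s$, every observation is within $R$ of one of the two support points of $\hat Q_s$. At variance one we have $W\le n$, so $g_1\le1/2$ at distance $R$ or more from the data. Apply Lemma 6.2 with $\ell=4R$.

STEP 2. *The sample for the lower bound.* Let $N$ be large, and put

$$L=\sqrt N,\quad B=100/s,\quad\eta=e^{-40N},\quad\rho=e^{50N},\quad\Lambda=\rho\,e^{(B+20)^2N/2}.$$

The candidate values are $y_0=0$, $y_1=BL$, and the *cluster*

$$z_j=(B+40)L+j/L,\qquad|j|\le20N,$$

which lies in $[(B+20)L,(B+60)L]$. Let $\Theta=\sum_{j\in\mathbb Z}\varphi_1(j/L)$, so that $1\le\Theta=O(L)$. Define weights

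$$w^*(y_1)=\tfrac12,\qquad w^*(z_j)=(1-\eta)/\Theta,$$

and put $g^*(\theta)=\sum_yw^*(y)\varphi_1(y-\theta)$. Choose $w^*(y_0)\in(0,1]$ so that the maximum of $g^*$ on $(-\infty,BL/2]$ is exactly one. The other terms are $o(1)$ on that half-line, so this is possible, and the maximum is attained at some $\theta_0\in[-1,1]$.

On $[BL/2,(B+10)L]$ we have $g^*\le1/2+o(1)$. By Poisson summation, $\sum_{j\in\mathbb Z}\varphi_1(j/L-x)\le\Theta$ for every $x$. So beyond $(B+10)L$ we have $g^*\le1-\eta+2e^{-50N}\le 1$.

At $z_j$ with $0\le j<N$, the omitted terms of the lattice sum total at most $\Theta\varphi_1(19L)\le\Theta\eta$. Consequently

$$g^*\le1\ \text{ on }\mathbb R,\qquad g^*(\theta_0)=1,\qquad g^*(z_j)\ge1-2\eta\quad(0\le j<N). \tag{7.1}$$

Let $\mu^*$ have mass $\Lambda$ at $\theta_0$ and mass $\rho$ at each of $z_0,\dots,z_{N-1}$. Put $f^*(y)=\int\varphi_1(y-\theta)\,d\mu^*(\theta)$. Give each candidate value the multiplicity $n(y)=\lfloor w^*(y)f^*(y)\rfloor$, omitting it if this is zero.

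Since $\sum_yw^*(y)f^*(y)=\int g^*\,d\mu^*$, (7.1) shows that the sample size $n$ and the total mass $|\mu^*|$ satisfy

$$0\le|\mu^*|-n\le2\eta\rho N+40N+3\le3\eta\rho N. \tag{7.2}$$

In particular $n\le2\Lambda$, so $\log n=O(N)$. It remains to show that $J(1)\ge N$ and $J(s)=2$.

STEP 3. *The larger variance.* Put $q=f_1/f^*$. By (2.1) and (7.1),

$$\sum_y\frac{n(y)}{q(y)}=\int g_1\,d\mu^*\le|\mu^*|,\qquad\sum_yn(y)q(y)\le\int g^*\,d\mu_1\le n.$$

Adding these and using (7.2) gives

$$\sum_yn(y)\frac{\{q(y)-1\}^2}{q(y)}\le3\eta\rho N.$$

For $0\le j\le2N-2$ we have $\rho e^{-N/2}\le f^*(z_j)\le(N+1)\rho$, and hence $n(z_j)\ge\rho e^{-N}$. For large $N$ it follows that

$$|q(z_j)-1|\le e^{-19N}\qquad(0\le j\le2N-2). \tag{7.3}$$

For a measure $\mu$, define the $N\times N$ matrix

$$H(\mu)_{ij}=\int\varphi_1(\theta-z_0)\,e^{(i+j)(\theta-z_0)/L}\,d\mu(\theta)=e^{(i+j)^2/2N}\int\varphi_1(z_{i+j}-\theta)\,d\mu(\theta),$$

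with $0\le i,j<N$. Its rank is at most the support size of $\mu$. By (7.3), each entry of $H(\mu_1)-H(\mu^*)$ is at most $(N+1)\rho e^{-17N}$ in absolute value.

Given a vector $v$, put $p(x)=\sum_{i<N}v_ix^i$. The nodes $x_j=e^{j/N}$, for $0\le j<N$, lie in $[1,e]$ and satisfy $|x_i-x_j|\ge|i-j|/N$. Lagrange interpolation gives

$$\|v\|_1\le\max_j|p(x_j)|\sum_{j<N}\frac{\{(1+e)N\}^{N-1}}{j!\,(N-1-j)!}\le21^N\max_j|p(x_j)|.$$

Therefore

$$v^{\mathsf T}H(\mu^*)v\ge\rho e^{-N/2}\sum_jp(x_j)^2\ge\rho e^{-7N}\|v\|_1^2.$$

Comparing the two bounds shows that $H(\mu_1)$ is positive definite. Hence $J(1)\ge N$.

STEP 4. *The smaller variance.* Let $n_1=n(y_1)$, and let $n_c$ be the total multiplicity of the cluster. From the definitions,

$$n_1=\Lambda e^{-B^2N/2+o(N)}=\rho\,e^{(20B+200)N+o(N)},\qquad n_c\le\rho\,e^{o(N)}.$$

Let $\gamma$ be the part of $g_s$ due to the cluster, and let $Z=[(B+10)L,\infty)$.

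Outside $Z$ we have $\gamma=o(1)$ by (2.2), so every support point there lies within $1$ of $y_0$ or $y_1$. On $Z$ we have $g_s-\gamma=o(1)$, so

$$\mu_s(Z)\le2\int\gamma\,d\mu_s=2n_c=o(n_1).$$

The mass near $y_0$ contributes at most $2\Lambda\varphi_s(BL-1)$ to $f_s(y_1)$. This is also $o(n_1)$, because $s<1$. Since $f_s(y_1)\ge n_1$, the mass within $1$ of $y_1$ is at least $n_1/2$.

The weights of the cluster at variance $s$ therefore sum to at most

$$\frac{2n_c}{n_1\varphi_s(60L+1)}\le\exp\{-(20B+200-1800/s)N+o(N)\},$$

which tends to zero by the choice of $B$. Thus $\gamma$ and $\gamma''$ tend to zero uniformly.

Every support point is then within $o(1)$ of $y_0$ or $y_1$, and the weight of that value is $1-o(1)$. As in Lemma 3.1, $g_s$ is strictly concave on a fixed neighborhood of such a value. Hence $J(s)\le2$. Since $J(1)>1$, Example 1 excludes $J(s)=1$. □
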